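# A Rényi Divergence Threshold for Seeded Matching of Collections of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of $m$ graphs is observed whose edge attributes are correlated through an arbitrary joint distribution on a finite alphabet. The correspondence between the graphs is known on $n^\gamma$ seeds and hidden on $n$ further vertices. This paper asks which graphs in the collection can be matched efficiently. To each pair of graphs we associate one number, a minimum over partitions of the collection. It is built from Rényi divergences, where the dependence among $k$ blocks of a partition is measured at order $1+(1-\gamma)/(k-1)$. If this number exceeds a power of $\log n$, a polynomial time strategy matches the pair exactly. If it is below an inverse power of $d$, and the distribution satisfies a noise condition, no polynomial of degree $d$ estimates the matching appreciably better than a constant does. The criterion covers dense and sparse graphs, including collections in which every two graphs are independent.

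## I. Introduction

The same people often appear in several networks, and a few publicly linked accounts can expose the identities of many others [2]. Seeded graph matching models this situation. The linked accounts are called *seeds*, and the task is to extend their correspondence to all vertices.

Shirani, Garg and Erkip [1] studied matching under general joint edge distributions. For collections of graphs, they gave a sufficient condition for exhaustive search, expressed through partitions of the collection. For two seeded graphs, they gave a polynomial time strategy that compares *fingerprints*, the lists of attributes joining a vertex to the seeds. Their guarantee needs at least $2\log n/I(X_1;X_2)$ seeds. Together these results raise a question: how many seeds make a collection efficiently matchable, and is mutual information the quantity that decides this?

For two Erdős–Rényi graphs without seeds, statistical thresholds are known [3], as are efficient algorithms at sufficiently large constant correlation [4] and evidence of hardness at small correlation [5]. Mossel and Xu [6] asked for the least number of seeds and gave algorithms for constant correlation. Wang, Wang and Wang [7] reached vanishing correlation by counting trees of depth two. For collections, statistical limits have been studied for subsampled and Gaussian graphs [8], [9], and a low-degree barrier is known for Gaussian graphs without seeds [10]. Partitions also govern secret key agreement [11] and the matching of Gaussian databases [12]. To our knowledge, no computational seed threshold was known for collections with a general joint distribution.

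The contributions are as follows.

- We define a number $\Gamma_{ij}$ for each pair of graphs, and give a polynomial time strategy that exactly matches every pair with $\Gamma_{ij}\ge(\log n)^C$. There is no assumption on the distribution.
- For noisy distributions, we prove that polynomials of degree $d$ fail when $\Gamma_{ij}\ll d^{-C}$, even if they use all the graphs.
- We show that a bounded number of additional subsampled graphs leaves the critical seed exponent unchanged. In other models, information that is independent of a graph can lower the exponent needed to match it.

The strategy uses balanced caterpillars, as in [13], [14], and color coding [15]. Balanced subgraphs were used for matching in [16]. The converse uses the estimation framework of Schramm and Wein [17] and the dual certificates of Sohn and Wein [18], with an expansion in connected components of the kind used for polymer models. Other recent estimation bounds use almost orthonormal bases [19] or conditioning [20]. Our certificate chooses, term by term, which groups of vertices to treat as matched. This lets a single argument use a different Rényi order for each group size.

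Sections II and III give the notation and the model. Section IV defines $\Gamma_{ij}$. Sections V and VI contain the strategy and the converse. Section VII evaluates the threshold in examples, and Section VIII concludes. The main proofs are in the appendices.

## II. Notation

We write $[m]=\{1,\dots,m\}$, and logarithms are natural. For a distribution $P$ of $(X_1,\dots,X_m)$, the marginal of $X_B=(X_i)_{i\in B}$ is $P_B$. The Rényi divergence is
$$D_{1+t}(P\|Q)=\frac1t\log\sum_x P(x)^{1+t}Q(x)^{-t},$$
and $D_1$ is the Kullback–Leibler divergence. The number of graphs $m$ and the alphabet size $l$ are fixed. The distribution and the number of seeds may depend on $n$ arbitrarily.

## III. Problem Formulation

**Definition 1 (Seeded Correlated Collection).** Let $\mathcal S$ be a set of $\Lambda$ seeds, where $2\le\Lambda\le n$. Let $\mathcal V_1,\dots,\mathcal V_m$ be disjoint sets of $n$ further vertices, with union $\mathcal V$. Graph $i$ has vertex set $\mathcal S\cup\mathcal V_i$.

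An *alignment* is a partition of $\mathcal V$ into $n$ classes, called *users*, each containing one vertex of every $\mathcal V_i$. The hidden alignment $\pi$ is uniform. A *slot* is a pair of distinct objects, each a user or a seed, so it specifies one edge in every graph. The $m$ edges of a slot receive attributes in $\{0,\dots,l-1\}$ with joint distribution $P$, independently over slots.

Throughout,
$$\gamma=\frac{\log\Lambda}{\log n},\qquad \theta=1-\gamma .$$

**Definition 2 (Matching Strategy).** Let $\Pi^{ij}$ be the permutation matrix of the correspondence between $\mathcal V_i$ and $\mathcal V_j$. A strategy is given $P$ and all $m$ graphs. It *matches $i$ with $j$* if it outputs $\Pi^{ij}$.

**Definition 3 (Degree).** A function of the graphs has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ edge attributes.

**Definition 4 (Noisy Distribution).** For $0<\delta\le 1$, the distribution $P$ is *$\delta$-noisy* if $P\ge\delta\,P_B\times P_{B^c}$ for every $B\subseteq[m]$.

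Only the converse uses Definition 4. It holds, for example, if the graphs are split at random into independent groups at each slot, with every partition having probability at least $\delta$.

## IV. Rényi Divergences of Partitions

**Definition 5 (Seeded Information).** For a partition $\mathcal P$ of $[m]$ with at least two blocks, let
$$\Gamma(\mathcal P)=\Lambda\max_{\mathcal Q\subseteq\mathcal P,\ |\mathcal Q|\ge2}\ D_{1+\frac{\theta}{|\mathcal Q|-1}}\Big(P_{\cup\mathcal Q}\ \Big\|\ \prod_{B\in\mathcal Q}P_B\Big).$$
For $i\ne j$, let
$$\Gamma_{ij}=\min\{\Gamma(\mathcal P):\ i\text{ and }j\text{ lie in different blocks of }\mathcal P\}.$$

**Remark 1.** If $\Lambda=n$, data processing gives $\Gamma_{ij}=n\min_B I(X_B;X_{B^c})$, where $B$ contains $i$ but not $j$. For two graphs this is the quantity in the statistical converse of [1]. With fewer seeds the order exceeds one. For two graphs, $\Gamma_{12}=n^\gamma D_{2-\gamma}(P\|P_1\times P_2)$.

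The following heuristic explains the order. Suppose a word of $k$ attributes has probability $\eta$ on a slot and probability $\eta\mu^{1-k}$ on $k$ unrelated edges. Look for a rooted tree that carries this word on all of its $e$ edges, has seeds as leaves, and has $v$ other vertices besides the root. Correctly aligned copies outnumber accidental ones roughly when $\mu^e>n^v$. They exist roughly when $n^v\Lambda^{e-v}\eta^e>1$. Both conditions can hold when $\Lambda\eta\mu^\theta>1$, and $\eta\mu^\theta$ is a summand in the divergence of order $1+\theta/(k-1)$.

The next lemma reduces divergences to single words. For $0<t\le1$ and $y\ge0$, put
$$\varphi_t(y)=\frac{y^{1+t}-1-(1+t)(y-1)}{t},\qquad \varphi_0(y)=y\log y-y+1 .$$

**Lemma 1.** *Let $0\le t\le1$ and $D=D_{1+t}(P\|Q)<\infty$. Then $\sum_xQ(x)\varphi_t(P(x)/Q(x))$ is at least $D$, and is at most $2D$ if $D\le1$. Moreover,*
$$\tfrac12(y-1)^2\max(1,y)^{t-1}\le\varphi_t(y)\le(y-1)^2,$$
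*and $\varphi_t(y)\le y^{1+t}\log y$ for $y\ge1$.*

*Proof.* By continuity we may take $t>0$. The sum equals $(e^{tD}-1)/t$. Taylor's formula gives
$$\varphi_t(y)=(1+t)(y-1)^2\int_0^1(1-z)(1-z+zy)^{t-1}\,dz,$$
and $1-z\le1-z+zy\le\max(1,y)$. The last bound follows from $\varphi_t(y)=y(y^t-1)/t-(y-1)$. ∎

## V. Seeded Matching of Collections

### A. Balanced Trees

Put
$$b=\lceil\log n\rceil,\qquad L=b(b+2)+1,\qquad g=e^{m+2}(mL)^{m+1}.$$
For an integer $1\le h<b$, define a rooted tree $\mathsf T_h$ with $b+2$ identical branches. A branch is a path $w_1,\dots,w_h$, with $w_1$ adjacent to the root, together with $\lfloor jb/h\rfloor-\lfloor(j-1)b/h\rfloor-1$ leaves attached to $w_j$. The $w_j$ are the *spine vertices*.

Each branch has $b$ edges, and $w_h$ has at least one leaf. Thus the tree has $L$ vertices, of which $V=h(b+2)+1$ are internal.

**Lemma 2.** *If a set $H$ of edges of $\mathsf T_h$ touches $v(H)$ spine vertices, then $v(H)\ge(h/b)|H|$.*

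*Proof.* Assign to each spine vertex its leaf edges and the edge above it. A maximal run $w_{i+1},\dots,w_j$ of touched vertices is assigned $\lfloor jb/h\rfloor-\lfloor ib/h\rfloor$ edges. If $i\ge1$, the edge above $w_{i+1}$ is not in $H$. In both cases the run accounts for at most $(j-i)b/h$ edges of $H$. Sum over the runs. ∎

### B. The Merging Strategy

Let $\Gamma_0=(\log n)^C$, where $C=C(m,l)$ is large. The strategy keeps a partition $\mathcal P$ of the graphs, initially into singletons. The graphs within a block have already been matched, and are overlaid to form one graph with vector attributes. The following round is repeated while $|\mathcal P|\ge2$ and $\Gamma(\mathcal P)\ge\Gamma_0$.

Choose a family $\mathcal Q$ attaining the maximum in Definition 5. Number its overlaid graphs $1,\dots,k_0$ and put $t=\theta/(k_0-1)$. For a word $x$ of their attributes and $B\subseteq[k_0]$, write
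$$\eta_B=P(X_B=x_B),\qquad q_B=\prod_{i\in B}P(X_i=x_i).\tag{1}$$
By Lemma 1, we can fix $x$ such that
$$\Lambda\,q_{[k_0]}\,\varphi_t\big(\eta_{[k_0]}/q_{[k_0]}\big)\ge l^{-m}\Gamma_0.\tag{2}$$
Let $G_i$ consist of the edges with attribute $x_i$ in the $i$th overlaid graph, and let
$$\mu=\max_{|B|\ge2}\,(\eta_B/q_B)^{1/(|B|-1)}.\tag{3}$$

**Fingerprint round ($\mu\le3g$).** Put $z_B=|\sqrt{\Lambda\eta_B}-\sqrt{\Lambda q_B}|$, and choose $B$ to maximize $(2m)^{-|B|}z_B$. For each tuple $(u_i)_{i\in B}$ of non-seed vertices, let $Y$ count the seeds that are adjacent to $u_i$ in $G_i$ for all $i\in B$. Accept the tuple if $|\sqrt Y-\sqrt{\Lambda\eta_B}|<z_B/4$. This is a version of the fingerprint test of [1].

**Tree round ($\mu>3g$).** Choose $B$ attaining (3). Put $k=|B|$, $\eta=\eta_B$ and $h=\lfloor b\log(\mu/g)/\log n\rfloor$. Give each leaf of $\mathsf T_h$ its own group of $\Lambda'=\lfloor\Lambda/L\rfloor$ seeds. Repeat the following steps $\lceil2V^k\log n\rceil$ times.

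1. Color every non-seed vertex of every $G_i$, $i\in B$, independently with a uniform internal vertex of $\mathsf T_h$.
2. Call a tuple of embeddings $\sigma_i:\mathsf T_h\to G_i$, $i\in B$, a *witness* if each internal vertex goes to a vertex of its own color, and all the embeddings send each leaf to the same seed of its group. For each tuple $u=(u_i)_{i\in B}$, compute the number $Y(u)$ of witnesses with roots $u$.
3. Accept $u$ if $Y(u)\ge Y_0/4$, where $Y_0=(n/V^k)^{V-1}(\Lambda')^{L-V}\eta^{L-1}$.

After either kind of round, the accepted tuples are used to merge the blocks indexed by $B$. If they do not form an alignment, the strategy declares failure.

**Theorem 1.** *The merging strategy runs in time $n^{m+1}(\log n)^{O(1)}$. With probability $1-o(1)$, uniformly in $P$ and $\Lambda$, it matches every pair $i,j$ for which*
$$\Gamma_{ij}\ge(\log n)^{C}.$$

*Proof.* Appendix A. ∎

The choice (3) is what makes trees work for collections. A false tuple may be correct in several coordinates, and different parts of a witness may be shared by different subsets of the graphs. Under (3), each reuse of a slot gains at most the same factor $\mu$, whichever graphs are involved.

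## VI. Converse Results

The constant matrix with entries $1/n$ estimates $\Pi^{ij}$ with squared error $n-1$. Below the threshold, polynomials achieve essentially the same error.

**Theorem 2.** *For every $m,l,\delta$ there is a constant $C$ with the following property. Let $P$ be $\delta$-noisy, $n\ge C$ and $1\le d\le n^{1/3}$. Suppose that*
$$\epsilon:=(Cd)^C\,\Gamma_{ij}\le1 .$$
*Then every matrix $f$ whose entries have degree at most $d$ satisfies*
$$\mathbb E\|f-\Pi^{ij}\|_F^2\ge n-4-\epsilon\Lambda .$$

*Proof.* Appendix B. ∎

In outline, we represent the correlation between $f_{uv}$ and $\Pi^{ij}_{uv}$ as an inner product of $f_{uv}$ with a function of small norm. This function is a sum over small configurations of edges. For each configuration, we keep some groups of vertices matched and release the others, making the choice that minimizes our bound on its norm. That choice is at least as good as releasing a group of $k$ vertices with probability $\theta/(k-1)$. This comparison produces the orders in Definition 5.

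**Corollary 1.** *Fix $c,\delta>0$ and let $P$ be $\delta$-noisy. If $\min_{\mathcal P}\Gamma(\mathcal P)\ge n^c$, the whole collection can be matched in polynomial time. If $\Gamma(\mathcal P)\le n^{-c}$ for some $\mathcal P$, then there is $c'>0$ such that polynomials of degree $n^{c'}$ have squared error at least $(1-o(1))n$ for every pair separated by $\mathcal P$.*

**Remark 2.** Theorem 2 is unconditional for polynomials. For arbitrary efficient algorithms it is evidence of hardness, not a proof. The strategy of Theorem 1 thresholds polynomials of polylogarithmic degree in at most $m-1$ rounds. We do not claim that it is itself a polynomial with small squared error.

## VII. Matching under Specific Models

We call $\gamma^*$ the *critical exponent* if $\Gamma_{ij}$ is polynomially large for fixed $\gamma>\gamma^*$ and polynomially small for fixed $\gamma<\gamma^*$.

**Example 1 (Subsampling).** A parent graph has edge probability $p\in[1/n,1/2]$. Each of the $m$ graphs keeps each parent edge independently with probability $s\le1/2$. This distribution is $2^{-m}$-noisy.

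Apply Lemma 1 to $k$ of the graphs, with $t=\theta/(k-1)$. A word with at least two ones has probability at most $ps^2$ under both distributions, and likelihood ratio at most $p^{1-k}$. It contributes $O(s^2p^\gamma\log n)$. The other words contribute $O(ps^3)$. For a lower bound, use data processing and the word $(1,1)$ on graphs $i,j$. This gives
$$\tfrac1{16}\,s^2(np)^\gamma\le\Gamma_{ij}\le O\big(s^2(np)^\gamma\log n\big).$$
If $np$ and $1/s$ are fixed positive powers of $n$ and $nps^2\to\infty$, then
$$\gamma^*=\frac{\log(1/s^2)}{\log(np)}\qquad\text{for every fixed }m\ge2 .$$
The exponent does not depend on $m$, although additional graphs do change the statistical threshold for exact matching [8].

**Example 2 (Pairwise Independent Graphs).** Let $N=n^{\beta+o(1)}$ with $0<\beta<1/2$. Draw $Z_1,Z_2,Z_3$ uniformly from $\mathbb Z_N$: with probability $1/2$ independently, and otherwise conditioned to sum to zero. Put $X_i=\mathbf 1\{Z_i=0\}$. The distribution is $1/2$-noisy. Any two graphs are independent, so they cannot be matched without the third.

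Every word differs in probability from the product distribution by $\pm(N^{-2}-N^{-3})/2$. By Lemma 1, the divergence of order $1+t$ from the product is $N^{t-2+o(1)}$. The partition into singletons is the minimizer, with $t=\theta/2$. Hence
$$\gamma^*=\frac{3\beta}{2-\beta}.$$
This is smaller than the exponent $2\beta$ suggested by mutual information.

**Example 3 (A Cascade).** In Example 2, give graphs 1 and 2 a second attribute: fair bits with correlation $1/2$, independent of everything else. Every partition separating 1 from 2 now has $\Gamma(\mathcal P)=\Omega(\Lambda)$. The threshold for graph 3 is therefore set by $\{\{1,2\},\{3\}\}$, with $t=\theta$, and
$$\gamma^*=\frac{\beta}{1-\beta}.$$
For $\beta=1/3$, the critical number of seeds for graph 3 falls from $n^{3/5}$ to $n^{1/2}$, although $I(X_1,X_2;X_3)$ is unchanged.

## VIII. Conclusion

The quantity $\Gamma_{ij}$ separates efficient exact matching from the failure of low-degree estimation, up to polylogarithmic factors, for any fixed number of graphs. A subcollection is merged when its Rényi divergence, at an order set by the number of seeds and the number of blocks, is large. When all remaining divergences are small, polynomials gain nothing by combining them. It remains open to remove the polylogarithmic gap, to let $m$ grow, and to prove the converse without Definition 4, which excludes the erasure model of [1].

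## Appendix A: Proof of Theorem 1

The sequence of partitions depends only on $P,n,\Lambda$. By Definition 5, the last one separates no pair with $\Gamma_{ij}\ge\Gamma_0$. There are at most $m-1$ rounds. It therefore suffices to show that one round, run on correctly overlaid graphs, accepts exactly the true tuples with probability $1-o(1)$. A tuple is *true* if its vertices belong to one user. Note that $g$ and $L$ are bounded by powers of $\log n$ that do not depend on $C$.

### A. Fingerprint Rounds

Put $y=\eta_{[k_0]}/q_{[k_0]}$, so that $y\le(3g)^m$. Lemma 1 gives $\varphi_t(y)\le4(3g)^m(\sqrt y-1)^2$. By (2), for $C$ large,
$$z_B\ge(2m)^{-m}z_{[k_0]}\ge\log n .$$
In particular $|B|\ge2$. Every proper subset $S$ of $B$ has $z_S\le z_B/(2m)$.

A tuple splits by user according to some partition $\mathcal R$ of $B$. Its count $Y$ is binomial with mean $\Lambda\prod_{S\in\mathcal R}\eta_S$. If the tuple is false, telescoping gives
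$$\big|\sqrt{\mathbb EY}-\sqrt{\Lambda q_B}\big|\le\sum_{S\in\mathcal R}z_S\le z_B/2 .$$
Thus $\sqrt{\mathbb EY}$ is at distance at least $z_B/2$ from $\sqrt{\Lambda\eta_B}$.

The binary divergence satisfies $D_1(a\|p)\ge(\sqrt a-\sqrt p)^2$. The Chernoff bound then gives $\mathbb P(|\sqrt Y-\sqrt{\mathbb EY}|\ge w)\le2e^{-w^2}$. The probability of misclassifying any tuple is at most $2n^me^{-(\log n)^2/16}=o(1)$.

### B. Parameters of a Tree Round

Keep the notation $y$. If $y\ge1$, then $y^t\le\mu^\theta$ and $\eta_{[k_0]}\le\eta$. If $y<1$, then $q_{[k_0]}\varphi_t(y)\le q_B\le\eta$. In both cases, (2) and Lemma 1 imply
$$m\,\Lambda\eta\mu^\theta\log\mu\ge l^{-m}\Gamma_0 .$$
Since $q_B\ge\eta^k$, we have $\eta\mu\le1$. If $\mu>n$, the left side is therefore at most
$$m(n/\mu)^\gamma\log\mu\le m(\log n+1/\gamma)\le3m\log n,$$
which is impossible. Hence $\mu\le n$, and
$$\Lambda\ge\Lambda\eta\mu^\theta\ge\frac{\Gamma_0}{m\,l^m\log n}.\tag{4}$$
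It follows that $1\le h<b$ and $\Lambda'\ge\Lambda/(2L)$. With $\nu=n^{h/b}$, the choice of $h$ gives
$$\mu/(3g)\le\nu\le\mu/g.\tag{5}$$

### C. False Tuples

Number the graphs in $B$ as $1,\dots,k$ and identify vertices with their users. Fix the images of the leaves. Consider $k$ injective maps $\sigma_1,\dots,\sigma_k$ of $\mathsf T_h$ with these leaf images, sending internal vertices to users. Let $U$ be the union of the $k$ image trees.

For $i\ge2$, let $H_i$ be the set of tree edges whose image under $\sigma_i$ already occurs in an earlier image. Put $\Delta=\sum_{i\ge2}(L-1-|H_i|)$. Then $U$ has $L-1+\Delta$ edges. We use four facts.

1. *Probability.* A slot used by the graphs in $S$ carries the required attributes with probability $\eta_S\le q_S\mu^{|S|-1}$. Since $\eta=q_B\mu^{k-1}$, all required edges are present with probability at most
$$q_B^{L-1}\mu^{\sum_i|H_i|}=\eta^{L-1}\mu^{-\Delta}.$$
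Independently, the colors are correct with probability $V^{-kV}$.

2. *Vertices.* By Lemma 2 and $V=1+(h/b)(L-1)$, the number of users in $U$ is at most
$$V+\sum_{i\ge2}\big(V-v(H_i)\big)\le V+k-1+(h/b)\Delta .$$

3. *Shapes.* Up to renaming users, there are at most $(kL)^{(k+1)\Delta}$ tuples of maps with a given $\Delta$. Indeed, $U$ is obtained by adding $\Delta$ edges to the first tree, in at most $(kL)^{2\Delta}$ ways. Each other image is specified by the $\Delta$ edges of $U$ that it omits. The image determines the map, because an automorphism of a tree that fixes all leaves is the identity.

4. *Roots.* If the root tuple is false, then $\Delta\ge b$. Indeed, some root differs from the first root. It has $b+2$ non-seed neighbors in its own tree and at most two in the first tree.

By these facts and (5), the expected total number of witnesses with false roots is at most
$$Y_0\,n^k\sum_{\Delta\ge b}\big((kL)^{k+1}/g\big)^\Delta\le2Y_0/n^2 .$$
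By Markov's inequality, one repetition accepts some false tuple with probability at most $8/n^2$.

### D. True Tuples

Say that a user has a given color if all $k$ of its vertices have that color. With probability $1-o(n^{-2})$, each color has $(1\pm n^{-1/3})n/V^k$ users. Condition on such a coloring, and take a user whose color is the root.

Its count $Y$ is at least the number $Y'$ of embeddings into $\bigcap_iG_i$ that are rooted at this user and respect the colors and seed groups. The intersection graph has independent edges of probability $\eta$, so $\mathbb EY'=(1+o(1))Y_0$.

Janson's inequality [21, Theorem 2.14] states that
$$\mathbb P(Y'\le\mathbb EY'/2)\le\exp\big(-(\mathbb EY')^2/(8\bar\Delta)\big).$$
Here $\bar\Delta$ sums the probability that both embeddings are present, over ordered pairs that share an edge, including equal pairs.

Let $s(H)$ be the number of leaves touched by an edge set $H$. Grouping pairs by their common edges gives
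$$\frac{\bar\Delta}{(\mathbb EY')^2}\le\sum_{H\ne\emptyset}\Big(\frac{2V^k}{n}\Big)^{v(H)}\Big(\frac{2L}{\Lambda}\Big)^{s(H)}\eta^{-|H|}.$$
Distinct edges have distinct lower endpoints, so $|H|\le v(H)+s(H)\le2|H|$. By Lemma 2,
$$n^{v(H)}\Lambda^{s(H)}=\Lambda^{v(H)+s(H)}n^{\theta v(H)}\ge(\Lambda\nu^\theta)^{|H|}.$$
By (4) and (5), for $C$ large, the term indexed by $H$ is at most
$$\Big(\frac{12gL^{2k}}{\Lambda\eta\mu^\theta}\Big)^{|H|}\le L^{-2|H|}.$$
The sum is at most $(1+L^{-2})^L-1\le2/L$. The user is thus rejected with probability at most $e^{-L/16}\le e^{-(\log n)^2/16}$.

Each user receives the root color in some repetition, except with probability at most $n^{-2}$. A union bound over users and repetitions proves correctness.

### E. Running Time

Compute the witness counts from the leaves upward, keeping for each tree vertex a table indexed by $k$-tuples. A leaf's table is the indicator of the diagonal of its seed group. To cross an edge, multiply the table by the adjacency matrix of $G_i$ in coordinate $i$, for each $i$. At an internal vertex, multiply the incoming tables entrywise and restrict to the required color. The colors and groups ensure injectivity.

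This takes $O(Ln^{k+1})$ operations on integers of polylogarithmic length in each repetition. A fingerprint round takes $O(n^{m+1})$ operations. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $C$ denotes constants that depend only on $m,l,\delta$.

Choose a partition attaining $\Gamma_{ij}$. Condition on the alignment within each block, and overlay the graphs of that block. Also condition on the edges between two seeds, which are independent of everything else. Degrees do not increase, the remaining alignment is uniform, and the overlaid distribution is $\delta$-noisy.

We may therefore assume that the partition consists of singletons and that the alphabets have bounded size. Writing $\Gamma=\Gamma_{ij}\le1$, we have
$$D_{1+t_B}\Big(P_B\,\Big\|\,\prod_{k\in B}P_k\Big)\le\frac\Gamma\Lambda,\qquad t_B=\frac{\theta}{|B|-1},\qquad\text{for all }|B|\ge2.\tag{6}$$
Discard symbols of probability zero, and call a most likely symbol of each graph $0$. Marginalizing and iterating Definition 4 gives
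$$P_B\ge\delta^m\prod_{S\in\mathcal R}P_S\qquad\text{for every partition }\mathcal R\text{ of }B.\tag{7}$$

Fix $u\in\mathcal V_i$, $v\in\mathcal V_j$ and a scalar function $f$ of degree at most $d$. Write $u\sim v$ if they belong to the same user. We will prove
$$\mathbb E[f\mid u\sim v]^2\le(4+\epsilon\Lambda)\,\mathbb Ef^2.\tag{8}$$
Since $\mathbb P(u\sim v)=1/n$, completing the square then gives
$$\mathbb E(f-\Pi^{ij}_{uv})^2\ge\frac1n-\frac{4+\epsilon\Lambda}{n^2}.$$
Summing over $u,v$ proves the theorem.

### A. Cumulants

For a word $x_B$, define $\eta_B$ and $q_B$ by (1), and put $\lambda_B=\max(1,\eta_B/q_B)$. Let $\kappa_B$ be the joint cumulant of the indicators $\mathbf 1\{X_k=x_k\}$, $k\in B$.

**Lemma 3.** *For $|B|\ge2$,*
$$\frac{\kappa_B^2}{q_B\lambda_B^{1-t_B}}\le\frac{C\Gamma}{\Lambda}.$$

*Proof.* For $S\subseteq B$ with $|S|\ge2$, Lemma 1 and (6) give
$$\frac{(\eta_S-q_S)^2}{q_S\lambda_S^{1-t_S}}\le\frac{4\Gamma}\Lambda,\qquad q_S\lambda_S^{1+t_S}\le3 .$$
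These bounds remain true with $t_B\le t_S$ in place of $t_S$. In that form they also hold for singletons.

The cumulant is a linear combination of the products $\prod_{S\in\mathcal R}\eta_S$ over partitions $\mathcal R$ of $B$. Its coefficients are bounded and sum to zero, so we may subtract $q_B$ from each product. Telescoping gives
$$\Big|\prod_{S\in\mathcal R}\eta_S-q_B\Big|\le\sum_{S\in\mathcal R}|\eta_S-q_S|\prod_{S'\in\mathcal R\setminus\{S\}}q_{S'}\lambda_{S'} .$$
By (7), after splitting the parts with $\lambda_S=1$ into singletons, $\lambda_B\ge\delta^m\prod_{S\in\mathcal R}\lambda_S$. The square of each term, divided by $q_B\lambda_B^{1-t_B}$, is therefore at most
$$\delta^{-m}\frac{(\eta_S-q_S)^2}{q_S\lambda_S^{1-t_B}}\prod_{S'\ne S}q_{S'}\lambda_{S'}^{1+t_B}\le\frac{C\Gamma}\Lambda .\qquad∎$$

### B. Links and Test Functions

A *literal* is a pair $(e,x)$, where $e$ is an edge of one of the graphs and $x\ne0$ is a symbol of that graph. For a set $T$ of literals on distinct edges, put
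$$\xi^T=\prod_{(e,x)\in T}\big(\mathbf 1\{X_e=x\}-\mathbb P(X_e=x)\big).$$
Expand $f=\sum_{|T|\le d}\hat f(T)\xi^T$. Set $\hat f(T)=0$ for multisets that repeat an edge or have more than $d$ elements.

A *link* $a$ consists of a set $B$ of at least two graphs, a word $x_B$ of nonzero symbols, and an unordered pair of *ends*. An end is either a seed or a set containing one vertex of each $\mathcal V_k$, $k\in B$. The ends are disjoint, and at most one is a seed. A link thus specifies $|B|$ literals. It inherits the numbers $\kappa_a,q_a,\lambda_a,t_a$ from its word.

A link *lies in* a partition of vertices if each of its non-seed ends is contained in one class. For a set $F$ of links, let $\kappa_F=\prod_{a\in F}\kappa_a$, and let $V(F)$ be its set of non-seed vertices. Its *components* are formed by joining links that share a non-seed vertex. Write $T+F$ for the multiset obtained by adding the literals of $F$ to $T$. For $W\subseteq\mathcal V$, define
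$$J_\pi(T,W)=\sum_{F\text{ in }\pi,\ V(F)\cap W=\emptyset}\kappa_F\,\hat f(T+F).$$

Let $X_T$ denote the attributes on the edges of $T$, and define
$$\psi_T=\frac{\prod_{(e,x)\in T}\big(\mathbf 1\{X_e=x\}-\mathbf 1\{X_e=0\}\big)}{\mathbb P(X_T\mid\pi,\text{ all other attributes})}.$$
The denominator is positive by (7).

**Lemma 4.**

*(i) $\mathbb E[f\psi_T\mid\pi]=J_\pi(T,\emptyset)$.*

*(ii) Given $\pi$, the functions $\psi_T$ and $\psi_{T'}$ are orthogonal unless $T$ and $T'$ touch the same set of slots.*

*(iii) If $T$ consists of the literals of a set $F$ of links, all on distinct edges, then*
$$\mathbb E[\psi_T^2\mid\pi]\le C^{|F|}\prod_{a\in F}q_a^{-1}\prod_{a\in F,\ a\text{ in }\pi}\lambda_a^{-1}.$$

*Proof.* (i) Integrating $f\psi_T$ over $X_T$ applies the difference operator $f\mapsto f|_{X_e=x}-f|_{X_e=0}$ for each $(e,x)\in T$. The result is $\sum_{T'}\hat f(T+T')\xi^{T'}$. By the moment–cumulant formula, $\mathbb E[\xi^{T'}\mid\pi]$ is the sum of $\kappa_F$ over partitions $F$ of $T'$ into links lying in $\pi$.

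(ii) Given $\pi$, the function $\psi_T$ is a product of independent factors of mean zero, one for each slot touched.

(iii) Suppose the literals in one slot form the word $x_S$. By Definition 4, the second moment of its factor is at most $\delta^{-1}\sum_y1/P_S(y)$, where $y$ ranges over $\prod_{k\in S}\{0,x_k\}$. The symbol $0$ has probability bounded below, so (7) gives $P_S(y)\ge P_S(x_S)/C$.

Now apply (7) to $P_S(x_S)$. Take as parts the links of $F$ in this slot that lie in $\pi$ and have $\lambda_a>1$, and let all other parts be singletons. Multiply over the at most $m|F|$ slots. ∎

### C. Releasing Matched Vertices

A *pattern* $\tau$ on $W\subseteq\mathcal V$ is a partition of $W$ induced by some alignment. We also write $\tau$ for the event that $\pi$ induces exactly this partition. Its *rank* $r(\tau)$ is $|W|$ minus the number of classes.

If $\tau$ has $c$ classes, then $\mathbb P(\tau)=(n)_c/\prod_k(n)_{|W\cap\mathcal V_k|}$, where $(n)_c$ is a falling factorial. All patterns below have $|W|\le4d+2\le\sqrt n$, so
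$$\tfrac12n^{-r(\tau)}\le\mathbb P(\tau)\le2n^{-r(\tau)}.\tag{9}$$
Put
$$J(T,\tau)=\mathbb E[J_\pi(T,W)\mid\tau],\qquad K(T,\tau)=\mathbb E[J_\pi(T,\emptyset)\mid\tau].$$
By Lemma 4(i), $K$ is an inner product with $f$:
$$K(T,\tau)=\mathbb E\big[f\,\psi_T\mathbf 1_\tau/\mathbb P(\tau)\big].\tag{10}$$

A *move* from a pattern $\tau^\circ$ on $W$ is a pair $(F,\tau^+)$. Here $F$ is a nonempty set of links with at most $d$ literals, and $\tau^+$ is a pattern on $W^+=W\cup V(F)$ that restricts to $\tau^\circ$ and in which $F$ lies.

Join two classes of $\tau^+$ when a link of $F$ has an end in each. The resulting connected sets of classes are the *clusters* of the move. A cluster is *free* if it contains no vertex of $W$.

**Lemma 5.** *Let $\tau$ be a pattern on $W$, with $|W|\le2d+2$. Obtain $\tau'$ by breaking some of its classes into singletons. Each of $J(T,\tau)$ and $K(T,\tau)$ can be written as*
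$$K(T,\tau')+\sum_{\tau^\circ\in\{\tau,\tau'\}}\ \sum_{(F,\tau^+)\text{ from }\tau^\circ}c(\tau^\circ,F,\tau^+)\,J(T+F,\tau^+),$$
*where a move with $\chi$ free clusters has coefficient*
$$|c|\le C\,|\kappa_F|\,n^{r(\tau^\circ)-r(\tau^+)}\big(4|W^+|^2/n\big)^{\chi}.\tag{11}$$

*Proof.* In $J_\pi(T,\emptyset)$, separate the components that meet $W$ from the others. Taking conditional expectations gives, for either choice of $\tau^\circ$,
$$K(T,\tau^\circ)-J(T,\tau^\circ)=\sum\kappa_F\,\mathbb P(\tau^+\mid\tau^\circ)\,J(T+F,\tau^+).$$
The sum is over moves in which every component of $F$ meets $W$. These have no free clusters, so (9) gives (11). It remains to express $J(T,\tau)-J(T,\tau')$ as a sum over moves.

*A coupling.* Draw $\pi$ conditioned on $\tau$. For each vertex $w$ in a broken class, choose a user that does not meet $W$, uniformly without replacement. Exchange $w$ with that user's vertex in the same graph. The resulting alignment $\pi'$ induces $\tau'$.

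Let $R$ be the union of the chosen users and the users of $\pi$ that meet $W$. In both alignments $R$ is a union of at most $2|W|$ users, and the alignments agree outside $R$. Hence
$$J_\pi(T,R)=J_{\pi'}(T,R).\tag{12}$$

The law of $(\pi,\pi',R)$ is invariant under permutations that fix $W$ pointwise and preserve each $\mathcal V_k$. This has two consequences, which hold for both $\pi$ and $\pi'$.

(a) For $W^+\supseteq W$, given its pattern on $W^+$ and the set $R\cap W^+$, the alignment is uniform among those with that pattern. Indeed, the permutations fixing $W^+$ act transitively on these alignments.

(b) Given the alignment, the users in $R$ that avoid $W$ form a uniform subset, of their given number, of all users avoiding $W$.

*Inclusion–exclusion.* Let $\operatorname{comp}(F)$ be the number of components of $F$. Expanding the condition that no component meets $R$ gives
$$J_\pi(T,R)=\sum_F(-1)^{\operatorname{comp}(F)}\kappa_F\,J_\pi\big(T+F,\,W\cup V(F)\big).$$
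Here $F$ lies in $\pi$, avoids $W$, and has every component meeting $R$.

Take expectations and use (a). The empty set contributes $J(T,\tau)$. The other terms are moves from $\tau$, with coefficients
$$\pm\,\kappa_F\,\mathbb P(\tau^+\mid\tau)\;\mathbb P(R\text{ meets every component of }F\mid\tau^+).$$
For the last event to occur, each free cluster must have a user in $R$. A cluster has at most $|W^+|$ users. By (b), the probability is at most
$$\Big(|W^+|\cdot\frac{2|W|}{n-|W|}\Big)^\chi\le\big(4|W^+|^2/n\big)^\chi .$$
The same expansion holds for $\pi'$, with leading term $J(T,\tau')$. Equation (12) completes the proof. ∎

### D. The Certificate

Start with the pattern $\tau_0=\{\{u,v\}\}$, so that $\mathbb E[f\mid u\sim v]=K(\emptyset,\tau_0)$. Apply Lemma 5 to this quantity, and then repeatedly to every $J$ term that appears.

The pattern $\tau'$ is chosen as follows. Suppose that after $s$ moves we have collected links $F_1,\dots,F_s$ and reached $\tau_s$. Among the patterns obtained by breaking whole classes of $\tau_s$, including $\tau_s$ itself, let $\tau_s'$ maximize
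$$\Phi_s(\tau)=n^{-r(\tau)}\prod_{a\in F_1\cup\dots\cup F_s,\ a\text{ in }\tau}\lambda_a .$$
The next move starts from some $\tau_s^\circ\in\{\tau_s,\tau_s'\}$.

A term vanishes once its literals repeat an edge or number more than $d$, so the expansion terminates. Call each remaining sequence of moves, with its starting patterns, a *history*. The empty sequence is included. By (10),
$$\mathbb E[f\mid u\sim v]=\mathbb E\Big[f\sum_{\mathsf h}\Psi_{\mathsf h}\Big],\qquad\Psi_{\mathsf h}=c_{\mathsf h}\,\psi_T\,\frac{\mathbf 1_{\tau_s'}}{\mathbb P(\tau_s')}.\tag{13}$$
Here $T$ is the set of literals of the history $\mathsf h$, and $c_{\mathsf h}$ is the product of its coefficients.

Follow a class with at least two vertices through a history. It can gain new vertices, but it never merges with another existing class. It is eventually broken, or it survives to $\tau_s$. We call such a class, at its final size, a *node*. A node $z$ has rank $r_z=|z|-1$.

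Each link is attached to the one or two nodes that contain its ends when it is added. If $a$ is attached to $z$, then $\theta/r_z\le t_a$. The vertices of a broken node stay in different classes forever. Thus a link lies in the current pattern exactly when its nodes have not been broken.

**Lemma 6.** *Every history satisfies*
$$\Phi_s(\tau_s')\ge\prod_zn^{\theta-r_z}\prod_a\lambda_a^{1-t_a},$$
*where the products run over all its nodes and links.*

*Proof.* For a set $Z$ of nodes, let $w(Z)$ be $\prod_{z\in Z}n^{-r_z}$ times the product of $\lambda_a$ over the links all of whose nodes are in $Z$. We first show that $w(Z)\le\Phi_s(\tau_s')$.

Let $p<s$ be the first time at which a node of $Z$ is broken, and let $Z_p$ be the set of nodes of $Z$ broken then. Consider a link that is attached to $Z_p$ and counted in $w(Z)$. It is already present at time $p$, and each of its nodes is either in $Z_p$ or retained in $\tau_p'$.

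Let $\tau''$ be $\tau_p'$ with the classes in $Z_p$ restored. Since every $\lambda_a\ge1$, the maximality of $\tau_p'$ gives
$$\frac{w(Z)}{w(Z\setminus Z_p)}\le\frac{\Phi_p(\tau'')}{\Phi_p(\tau_p')}\le1 .$$
Repeating this removes all broken nodes without decreasing $w$. What remains is a set of classes of $\tau_s$, whose weight is at most $\Phi_s(\tau_s')$ by maximality.

Now let $U$ be uniform on $(0,1)$ and take $Z=\{z:\theta/r_z<U\}$. A node belongs to $Z$ with probability $1-\theta/r_z$. All nodes of a link $a$ belong to $Z$ with probability at least $1-t_a$. Averaging $\log w(Z)$ proves the lemma. ∎

### E. The Norm of the Certificate

Consider a history with $N\ge1$ links, $M$ nodes of total rank $\rho$, and $\chi$ free clusters in all. It has at most $CN$ vertices, and $\chi\le N$. The rank increases over its moves sum to $\rho-1$, because $\tau_0$ already has rank one. By (11),
$$c_{\mathsf h}^2\le(CN)^{CN}\,n^{2-2\rho-2\chi}\prod_a\kappa_a^2 .$$
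By (9) and Lemma 4(iii),
$$\mathbb E\Psi_{\mathsf h}^2\le C^Nc_{\mathsf h}^2\,\Phi_s(\tau_s')^{-1}\prod_aq_a^{-1}.$$
Lemmas 6 and 3 now give
$$\mathbb E\Psi_{\mathsf h}^2\le(CN)^{CN}\,n^{2-\rho-\theta M-2\chi}\,(\Gamma/\Lambda)^N.\tag{14}$$

*Counting histories.* On a given set of $O(N)$ vertices and seeds, there are at most $(CN)^{CN}$ histories with $N$ links. Indeed, it suffices to specify each link and its time, the class that each new vertex joins, and the time at which each node is broken. In particular, there are at most $(CN)^{CN}$ *shapes*, meaning histories up to renaming the seeds and the vertices other than $u,v$.

Call a node *recycled* if it grew from a singleton left by a broken node. Let $M_0$ be the number of recycled nodes, and $N_0$ the number of links with a seed end. A recycled node reuses exactly one vertex, so the history has $\rho+M-M_0$ non-seed vertices. Each shape therefore has at most $n^{\rho+M-M_0-2}\Lambda^{N_0}$ labelings. By (14), its total contribution is at most
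$$(CN)^{CN}\,\Gamma^N\,\Lambda^{M-(N-N_0)}\,n^{-M_0-2\chi}.\tag{15}$$

The $N-N_0$ links without a seed end form a multigraph on the $M$ nodes. Each of its components contains the initial node, a recycled node, or a free cluster. To see this, take an earliest node in a component that avoids the initial node, and consider its cluster in the move that created it. If this cluster is not free, one of its classes contains an old vertex. That class cannot be an earlier node, so it is recycled.

Consequently $M-(N-N_0)\le1+M_0+\chi$. Since $\Lambda\le n$, summing (15) over shapes gives
$$\sum_{\mathsf h\text{ with }N\text{ links}}\mathbb E\Psi_{\mathsf h}^2\le\Lambda\,(CN)^{CN}\,\Gamma^N .$$

*Summing the terms.* Given $\pi$, group the histories with $N$ links by the set of slots they touch. Different groups are orthogonal by Lemma 4(ii). One group involves only $O(N)$ vertices and seeds, so it has at most $(CN)^{CN}$ members. Apply Cauchy–Schwarz within each group and average over $\pi$. Since $N\le d$, we obtain
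$$\Big\|\sum_{\mathsf h\text{ with }N\text{ links}}\Psi_{\mathsf h}\Big\|_2^2\le\Lambda\big((Cd)^C\Gamma\big)^N\le\Lambda(\epsilon/8)^N,$$
provided the constant in the theorem is large enough.

For the empty history, $\tau_0'$ consists of two singletons, so $\|\Psi_\emptyset\|_2^2\le2$ by (9). The triangle inequality and $\epsilon\le1$ give
$$\Big\|\sum_{\mathsf h}\Psi_{\mathsf h}\Big\|_2^2\le\Big(\sqrt2+2\sqrt{\epsilon\Lambda/8}\Big)^2\le4+\epsilon\Lambda .$$
Applying Cauchy–Schwarz to (13) proves (8), and hence Theorem 2. ∎
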